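# Betting Tests with Bounded Vector Payoffs: The Cost of Adaptation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A betting test rejects a hypothesis once a gambler playing against it has multiplied her capital by $1/\alpha$. For scalar bounded payoffs, a good prior over fixed bets rejects after about $H/\ell^\star$ observations, where $\ell^\star$ is the oracle growth rate and $H$ is $\ln(1/\alpha)$ plus an iterated logarithm. What replaces this formula when the payoff is a vector with unknown covariance? For payoffs in any convex body of bounded asymmetry in $\mathbb R^d$, we construct one strategy whose expected rejection time, multiplied by $\ell^\star$, is at most $H+O(d\ln(e+H/d))$ at every alternative. When $H\le d$, it is also $O(d^{3/4}H^{1/4}+\sqrt{dH}\ln^{3/2}(2d))$. Thus, adaptation has a cost sublinear in the dimension, although regret bounds are linear in it. No valid test improves the exponent $3/4$ in general, and we find the optimal exponent for every $\ell_p$ ball. We also show that the optimality of priors is confined to dimension one. For $d\ge2$, the best prior pays about $\frac{d-1}2\ln(1/\ell^\star)$ where our strategy pays $\ln\ln(1/\ell^\star)$.

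## 1 Introduction

Suppose a hypothesis offers several fair bets at once: one for each endpoint of a trial, each moment condition of a model, or each feature on which two populations should agree. A gambler may combine these bets as she likes, and she rejects the hypothesis if her capital grows from $1$ to $1/\alpha$. Her difficulty is that she does not know which combination is profitable.

Here, the payoffs $Y_i$ lie in a convex body $\mathcal Y\subset\mathbb R^d$ and have mean zero under the null. A bet $\beta$ multiplies the capital by $1+\beta\cdot Y_i$. Under an i.i.d. alternative $Q$, an oracle earns log wealth at a rate $\ell^\star_Q$, so it rejects after about $\ln(1/\alpha)/\ell^\star_Q$ rounds. We therefore measure a test $\tau$ by its *cost* $\ell_Q^\star\,\mathbb E_Q[\tau]$.

Orabona (2026) determined the optimal cost for $d=1$, uniformly over all alternatives as $\alpha\to0$. It is $\ln(1/\alpha)$ plus an iterated logarithm of the oracle bet, and it is attained by spreading the capital over fixed bets with a suitable prior.

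For vectors, the standard route is a portfolio regret bound, which gives a cost of order
$$
\ln\frac1\alpha+d\ln\Big(e+\frac{d+\ln(1/\alpha)}{\ell_Q^\star}\Big).
$$
This loses the iterated logarithm, and it charges the test for learning all $d$ coordinates of the oracle bet. So, we ask *what adaptation really costs for vector payoffs, and which strategies attain this cost*.

Our main result is a nonasymptotic bound for every payoff set and every alternative (Theorem 1). In fixed dimension, it restores the scalar formula with leading constant 1. In high dimension, it shows that a cost of order $d^{3/4}$ suffices at a fixed level and scale, whatever the shape of a symmetric payoff set and whatever the covariance. The strategy does not learn the oracle bet. It earns a small fraction of the oracle growth well before learning is possible.

Theorem 2 gives lower bounds for all valid sequential tests. Together, the two theorems identify the worst-case cost as
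$$
H+\Theta\Big(d\ln\big(1+(H/d)^{1/4}\big)\Big),
$$
where $H$ is the scalar cost. For the Euclidean ball, the exponent $1/4$ becomes $1/2$. Corollary 3 states the range of validity, including a window of $H$ where a factor $\ln^{3/4}(2d)$ remains.

Finally, we return to the choice of a prior. For $d\ge2$, every prior pays a logarithm in place of the iterated logarithm, and we find the best coefficient (Theorem 4).

## 2 Related work

Mixtures of fixed bets are the universal portfolios of Cover (1991) and Cover and Ordentlich (1996). Orabona and Jun (2024) use them for bounded scalar means, and Ryu and Wornell (2024) for bounded vectors. Arnold, Masini and Ziegel (2026) study how covariance shapes the optimal bet for one-sided multivariate nulls.

**Expected-time optimality.** The constant $1/\ell^\star_Q$ at a fixed alternative is well understood (Waudby-Smith, Sandoval and Jordan, 2026; Degenne and Serré, 2026). The iterated logarithm near the null goes back to Farrell (1964) and Robbins and Siegmund (1974). Agrawal, Ram and Ramdas (2026) treat these two limits separately, including for nulls defined by finitely many constraints. Our criterion, uniform in both the level and the alternative, is that of Orabona (2026). Time-uniform self-normalized bounds for vector martingales pay for the condition number of the covariance (Whitehouse, Wu and Ramdas, 2023). Ill-conditioning is also what defeats priors in Theorem 4.

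**Testing with fewer samples than learning.** The rate $\sqrt d$ is classical for Gaussian means and multinomials (Ingster and Suslina, 2003; Paninski, 2008), and we use the second-moment method of those works. Blanchard and Fermanian (2021) allow unknown covariance, but they measure separation in the Euclidean norm. The oracle in our problem is stronger, because it exploits directions of small variance.

The exponent $3/4$ appears in testing the closeness of two discrete distributions in Hellinger distance (Diakonikolas and Kane, 2016; Daskalakis, Kamath and Wright, 2018). Our hardest instances adapt the heavy and light symbols used in that literature. Its upper bounds treat each symbol separately, whereas a general convex body with a general covariance has no preferred coordinates. To our knowledge, no sublinear bound was known in this generality.

**Tools.** Starting a predictor late and mixing over the starting time is the idea of the switch distribution (van Erven, Grünwald and de Rooij, 2012). Van der Pas and Grünwald (2018) obtain iterated-logarithm rates for it in exponential families. We also use the shrinking argument of Blum and Kalai (1999), and leave-one-out arguments in the style of Forster and Warmuth (2002) and Mourtada and Rosasco (2022).

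## 3 Setting

Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. The null consists of the laws on $\mathcal Y$ with mean zero, and $\mathcal Q$ consists of all other laws on $\mathcal Y$. A *level-$\alpha$ test* is a possibly randomized stopping time that is finite with probability at most $\alpha$ under every i.i.d. null. Write $S_n:=\sum_{i\le n}Y_i$.

**Betting tests.** The admissible bets and the *asymmetry* of $\mathcal Y$ are
$$
K:=\{\beta:1+\beta\cdot y\ge0\ \text{ for all }y\in\mathcal Y\},\qquad B:=\max_{\beta\in K,\,y\in\mathcal Y}\beta\cdot y\ge1 .
$$
Symmetric sets have $B=1$. A strategy chooses $\beta_n\in K$ from the past and has wealth $W_n:=\prod_{i\le n}(1+\beta_i\cdot Y_i)$. By Ville's inequality, $\tau_\alpha:=\inf\{n:W_n\ge1/\alpha\}$ has level $\alpha$. This remains true when the payoffs only have conditional mean zero.

A prior $F$ on $K$ gives the wealth $W_n^F:=\int\prod_{i\le n}(1+\beta\cdot Y_i)\,dF(\beta)$ and the test $\tau^F_\alpha$.

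**Geometry.** Define the norm $\|\beta\|:=\max_{y\in\mathcal Y}|\beta\cdot y|$, with dual norm $\|\cdot\|_*$ and unit ball $K_0$. Then $K_0\subset K\subset BK_0$.

Given an inner product on the bets, let $g$ be its standard Gaussian vector and set $\operatorname{width}(K_0):=\mathbb E\max_{\beta\in K_0}\langle\beta,g\rangle$. We use two parameters.

- $D$ is the smallest number such that some Euclidean norm satisfies $\|\cdot\|\le|\cdot|\le D\|\cdot\|$. John's theorem gives $D\le\sqrt d$.
- $w$ is the infimum of $\operatorname{width}(K_0)/\sqrt d$ over Euclidean norms with $\|\cdot\|\le|\cdot|$. It satisfies $1/2\le w\le D$.

**The log-optimal bettor.** For $Q\in\mathcal Q$ with mean $\mu$, let $\ell_Q(\beta):=\mathbb E_Q\ln(1+\beta\cdot Y)$. Let $\beta^\star_Q$ maximize it over $K$, with value $\ell^\star_Q>0$. The *scale* $s_Q$ of the alternative is defined by
$$
\sigma_Q^2:=\sup_{n\ge1}\frac{\mathbb E_Q\|S_n-n\mu\|_*^2}{n},\qquad v_Q:=\min\{1,\|\mu\|_*+\sigma_Q^2\},\qquad s_Q:=\frac{\ell^\star_Q}{v_Q}\ge\ell^\star_Q .
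$$
As in Orabona (2026), $\operatorname{LL}(x):=\ln\max\{1,\ln(1/x)\}$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $C_B$ depends only on $B$. Their values may change between occurrences.

## 4 Main results

We describe the strategy in Section 5. Complete proofs are in Appendices A–C.

### 4.1 Uniform expected rejection times

For $1\le h\le d$, define
$$
\Phi(h):=\min\Big\{w\sqrt{dh},\ \ D(dh)^{1/4}+\sqrt{dh}\,\ln^{3/2}(2d)\Big\}.
$$

**Theorem 1.** *There is a betting strategy, depending only on $\mathcal Y$, with the following property. For every $Q\in\mathcal Q$ and $\alpha\in(0,1/e]$, set $H:=\ln(1/\alpha)+\operatorname{LL}(s_Q)$. Then*
$$
\ell^\star_Q\,\mathbb E_Q[\tau_\alpha]\le H+C_B\,d\ln(e+H/d).\tag{1}
$$
*If $H\le d$, then also*
$$
\ell^\star_Q\,\mathbb E_Q[\tau_\alpha]\le C_B\,\Phi(H)\le C_B\big(d^{3/4}H^{1/4}+\sqrt{dH}\,\ln^{3/2}(2d)\big).\tag{2}
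$$

*Proof sketch.* Cover's bet at round $t$ loses at most $d/t$ in expected growth. We avoid the early losses by holding cash for about $d/\ell^\star_Q$ rounds. Guessing this delay costs the iterated logarithm, which gives (1).

For (2), we cover the bets by $e^{\sqrt{dH}}$ small cells and use ridge regression to attach a low-variance bet to each. Consider the cell containing a scaled oracle bet. If its attached bet keeps half of the mean payoff, mixing over the cells succeeds. Otherwise, the difference of the two bets is short and has a large mean payoff. In that case a heavily shrunk regression bet succeeds. Convex geometry supplies a Euclidean norm in which the cells are small and the estimation noise is an admissible bet. ∎

For $\mathcal Y=[-\mu_0,1-\mu_0]$, Lemma 5 gives $\operatorname{LL}(s_Q)\le\operatorname{LL}(|\beta^\star_Q|)+C_B$. Thus, (1) contains the scalar benchmark of Orabona (2026).

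As an example, take any $d$ bounded features $f$ and test two populations through $Y=f(X)-f(X')$. The payoff set can be taken symmetric, so (2) holds with an absolute constant. No condition on the features or on their covariance is needed.

### 4.2 Worst-case optimality

We now compare with all valid tests, even those that know a range for the growth rate. For $\varepsilon>0$ and $R\ge1$, define
$$
\mathcal V:=\inf_{\tau\text{ of level }\alpha}\ \ \sup_{Q:\ \varepsilon e^{-R}\le\ell_Q^\star\le\varepsilon}\ \ell^\star_Q\,\mathbb E_Q[\tau],
\qquad
\psi_\gamma(H):=d\ln\big(1+(H/d)^\gamma\big).
$$
For $\gamma\in\{1/4,1/2\}$, the function $\psi_\gamma(H)$ has order $d^{1-\gamma}H^\gamma$ when $H\le d$, and order $d\ln(e+H/d)$ when $H\ge d$.

**Theorem 2.** *Let $\alpha\le1/20$ and $H:=\ln(1/\alpha)+\ln R$.*

*(i) The upper bounds (1) and (2) hold for $\mathcal V$ with this value of $H$.*

*(ii) For every $\mathcal Y$ and every $\varepsilon\le1/(8B^2d^2)$,*
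$$
\mathcal V\ge c\sqrt{dH}\qquad\text{and}\qquad\mathcal V\ge(1-\alpha)H+c\,\psi_{1/2}(H)-C .
$$

*(iii) Let $\mathcal Y$ be the unit $\ell_p$ ball with $1\le p\le2$, and let $\ln(1/\alpha)\le d$. For all sufficiently small $\varepsilon$,*
$$
\mathcal V\ge c\,d^{1/p-1/4}\big(\ln(1/\alpha)\big)^{1/4}.
$$

*Proof sketch.* Different scales reject in disjoint time windows, so some scale receives only about $\alpha/R$ of the error probability. Within that scale, the directions that the data can distinguish must share this probability again. For (iii), we hide rare informative coordinates among frequent uninformative ones. ∎

The factor $1-\alpha$ reflects that a test may spend most of its error probability on rejecting at once.

**Corollary 3.** *In the setting of Theorem 2, let $R\le1/\alpha$ and let $\varepsilon$ be sufficiently small.*

*(i) For every $\mathcal Y$, we have $\mathcal V\le H+C_B\,\psi_{1/4}(H)$ unless $d/\ln^6(2d)<H<d$. In that window, the same holds with $C_B\ln^{3/4}(2d)$ in place of $C_B$. For the $\ell_1$ ball, $\mathcal V\ge H+c\,\psi_{1/4}(H)-C$.*

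*(ii) For a translate of an $\ell_p$ ball with $2\le p\le\infty$,*
$$
H+c\,\psi_{1/2}(H)-C\ \le\ \mathcal V\ \le\ H+C_B\sqrt{\min\{p,\ln(2d)\}}\ \psi_{1/2}(H).
$$

*(iii) For the $\ell_p$ ball with $1\le p\le2$, and for $H\le d$,*
$$
c\big(d^{1/p-1/4}H^{1/4}+\sqrt{dH}\big)\le\mathcal V\le C\big(d^{1/p-1/4}H^{1/4}+\sqrt{dH}\ln^{3/2}(2d)\big).
$$

Thus, the optimal exponent of $d$ is $\max\{1/2,\,1/p-1/4\}$, with a transition at $p=4/3$. The case $p=\infty$ is the usual test for the mean of a vector in $[0,1]^d$.

### 4.3 The cost of using a prior

Define the logarithmic cost of a prior by
$$
\kappa_\alpha(F):=\lim_{\varepsilon\downarrow0}\ \sup_{Q\in\mathcal Q:\ \ell^\star_Q\le\varepsilon}\ \frac{\ell^\star_Q\,\mathbb E_Q[\tau^F_\alpha]}{\ln(1/\ell^\star_Q)} .
$$

**Theorem 4.** *Let $d\ge2$ and $\alpha\in(0,1)$. For every payoff set and every prior $F$ on $K$,*
$$
\kappa_\alpha(F)\ge(1-\alpha)\frac{d-1}2 .
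$$
*The prior with density proportional to $1/\|\beta\|_2$ on $K$ satisfies $\kappa_\alpha(F)\le(d-1)/2$.*

*Proof sketch.* Put a rare signal in one direction and noise in all orthogonal directions. The profitable bets then form a tube of radius about $\sqrt{\ell^\star_Q}$. There are about $(\ell_Q^\star)^{-(d-1)/2}$ essentially disjoint tubes, and the prior must neglect one of them. ∎

On the same alternatives, Theorem 1 gives a cost of at most $(1+o(1))\ln\ln(1/\ell_Q^\star)$. Hence, already in the plane, every prior is slower than our strategy by an unbounded factor.

## 5 The betting strategy

The strategy combines two kinds of components.

**A delayed portfolio.** Given payoffs $y_1,\dots,y_n$, *Cover's bet* is the mean of the density on $K$ proportional to $\prod_i(1+\beta\cdot y_i)$. Fix integers $1\le m\le N$. The component $\mathsf U(m,N)$ bets zero in rounds $t\le m$. In each later round, it plays Cover's bet for the previous $\min\{t-1,N\}$ payoffs.

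**A regression bettor.** Fix $1\le h\le d$ and put $k:=\sqrt{dh}$. Lemma 7 provides a Euclidean norm $|\cdot|$ and a number $\rho>0$ with three properties.

- **(G1)** $\|\beta\|\le|\beta|$ for all $\beta$.
- **(G2)** $K_0$ is a union of at most $e^k$ sets of $|\cdot|$-diameter at most $\rho$.
- **(G3)** Either $\sqrt h\,\|\beta\|\le|\beta|$ for all $\beta$, or $\mathbb E\|g\|\le\sqrt{d/(h\ln(2d))}$.

Use orthonormal coordinates for the bets and dual coordinates for the payoffs. Then (G1) gives $|y|\le1$ on $\mathcal Y$. By (G2), we can choose a set $\mathcal Z$ of at most $e^k$ points such that each point of $K_0/2$ is within distance $\rho$ of $\mathcal Z$.

With the absolute constants $\Gamma,C_1\ge1$ fixed in Lemmas 9 and 10, set
$$
r_h:=C_1(k+\rho\sqrt k),\qquad\omega:=r_h+\rho^2,\qquad\lambda:=\frac{r_h}{8\Gamma\omega},\qquad\eta:=\frac1{8\Gamma}\sqrt{\frac hd}.
$$

The component $\mathsf B(h,n)$ repeats the following block of $3n$ rounds, using fresh data each time.

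1. Observe $n$ payoffs without betting. Define $\beta(z):=\arg\min_{\beta\in K_0/2}\big\{|\beta-z|^2+\sum_{i\le n}(\beta\cdot Y_i)^2\big\}$.
2. Observe $n$ more payoffs without betting, and call their sum $S'$.
3. For the last $n$ rounds, split the capital among fixed bets. Give a fraction $1/4$ to $\beta(\eta S')$ and a fraction $e^{-k}/4$ to each $\lambda\beta(z)$ with $z\in\mathcal Z$. Keep the rest in cash.

**Combining the components.** Hold cash until $\nu:=\inf\{n:\|S_n\|_*\ge1\}$, and start all components on the subsequent data. For $j\ge0$, put
$$
u_j:=2^j\nu,\qquad \pi_j:=\frac1{\ln(j+e)}-\frac1{\ln(j+1+e)} .
$$
For each $i\ge1$, give capital $\pi_j2^{-i-1}$ to $\mathsf U(du_j,\,2^idu_j)$. If $h:=2^{i-1}\le d$, give the same capital to $\mathsf B(h,\lceil4(1+B)r_h\rceil u_j)$.

These amounts sum to at most 1, and the remainder stays in cash. Since $K$ is closed and convex, the total is the wealth of a single betting strategy.

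## 6 Conclusion

The scalar cost of adaptation survives in every fixed dimension, but from dimension two onward no mixture of fixed bets attains it. In high dimension, a gambler can reject before she can learn the oracle bet, for every payoff set of bounded asymmetry. The worst-case exponent is $3/4$.

Three questions remain open. We have not removed the logarithmic gaps in Corollary 3. We do not know whether the term $d^{3/4}H^{1/4}$ must involve $\ln R$ when $\ln R\gg\ln(1/\alpha)$. Finally, the regression component mixes up to $e^{\sqrt{dh}}$ bets, and we do not claim a polynomial-time implementation.

## A Proof of the upper bounds

We drop the subscript $Q$ and write $|x|_A^2:=x^\top Ax$. We use three published results.

- **Sudakov's inequality** (Pisier, 1989, Chapter 5). A set of Gaussian width $W$ is a union of at most $\exp(CW^2/\rho^2)$ sets of diameter at most $\rho$.
- **The Figiel–Tomczak-Jaegermann–Pisier estimate** (Pisier, 1989, Chapters 2–3). For every norm on $\mathbb R^d$ with unit ball $K_0$, some inner product satisfies $\mathbb E\|g\|\cdot\operatorname{width}(K_0)\le Cd\ln(2d)$.
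- **Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. Then $\mathbb E\lambda_{\max}(Z)\le2\lambda_{\max}(\mathbb EZ)+b\ln d$. If $\mathbb EZ=I$, then $\mathbb P\{\lambda_{\min}(Z)\le1/2\}\le de^{-1/(8b)}$.

We also use *Wald's bound*. If bounded i.i.d. increments have mean at least $a>0$ and are at most $b$, their sum reaches a level $x>0$ in expected time at most $(x+b)/a$.

**Lemma 5.** *The bet $b_0:=\beta^\star/(4(1+B))$ satisfies*
$$
\|b_0\|\le\frac14,\qquad b_0\cdot\mu\ge\frac{\ell^\star}{4(1+B)},\qquad\mathbb E(b_0\cdot Y)^2\le\frac{b_0\cdot\mu}2 .
$$
*Moreover, $\ell^\star\le B\|\mu\|_*\le Bv$. If $d=1$, then $s\ge\|b_0\|^2/3$.*

*Proof.* On $[-1,B]$, we have $\ln(1+x)\le x-x^2/(2(1+B))$. Hence
$$
0<\ell^\star\le\beta^\star\cdot\mu-\frac{\mathbb E(\beta^\star\cdot Y)^2}{2(1+B)}.
$$
Together with $\|\beta^\star\|\le B$ and $\|\mu\|_*\le1$, this proves all claims but the last.

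On $[-1/2,1/2]$, we have $\ln(1+x)\ge x-x^2$, so $\ell^\star\ge\ell(b_0)\ge b_0\cdot\mu/2$. For $d=1$, it follows that $\|b_0\|^2v\le b_0\mu+\mathbb E(b_0Y)^2\le3\ell^\star$. ∎

### A.1 The delayed portfolio

**Lemma 6.** *Let $T$ be the first time that the log wealth of $\mathsf U(m,N)$, started from capital 1, reaches $x>0$. If $\ell^\star>d/N$, then*
$$
(\ell^\star-d/N)\,\mathbb E[T]\le x+B+m\ell^\star+d\ln(N/m).
$$

*Proof.* We first bound the loss of Cover's bet. Put $a_i(\beta):=1+\beta\cdot Y_i$ and $U:=\int_K\prod_{i\le n}a_i(\beta)\,d\beta>0$. Let $U^{(i)}$ be the same integral without the $i$th factor.

For $t\in[0,1]$, the map $\beta\mapsto\beta^\star+t(\beta-\beta^\star)$ sends $K$ into itself. Therefore
$$
t^d\int_K\prod_{i\le n}a_i\big(\beta^\star+t(\beta-\beta^\star)\big)\,d\beta\le U,
$$
with equality at $t=1$. The derivative of the left side at $t=1$ is thus nonnegative, which reads
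$$
\sum_{i\le n}a_i(\beta^\star)\,U^{(i)}\le(n+d)\,U .
$$
Let $\bar\beta$ be Cover's bet for the first $n-1$ payoffs. Then $U/U^{(n)}=a_n(\bar\beta)$, so exchangeability gives $\mathbb E[a_n(\beta^\star)/a_n(\bar\beta)]\le1+d/n$. Using $\ln y\le y-1$, we obtain
$$
\ell^\star-\mathbb E\,\ell(\bar\beta)\le d/n.\tag{3}
$$

Now let $\beta_t$ be the bets of the component, and put $\delta_t:=\ell^\star-\ell(\beta_t)\ge0$. Let $T'$ be $T$ truncated at a fixed horizon. Each log increment is at most $B$, so
$$
x+B\ge\mathbb E\ln W_{T'}=\ell^\star\,\mathbb E[T']-\sum_t\mathbb E[\delta_t\mathbf 1\{T'\ge t\}].
$$
The rounds $t\le m$ contribute at most $m\ell^\star$ to the sum. By (3), the rounds $m<t\le N$ contribute at most $d\ln(N/m)$.

For $t>N$, the variable $\delta_t$ depends only on $Y_{t-N},\dots,Y_{t-1}$. It is therefore independent of the event $\{T'\ge t-N\}$, which contains $\{T'\ge t\}$. By (3), these rounds contribute at most $(d/N)\mathbb E[T']$. Rearrange and remove the truncation. ∎

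### A.2 The regression bettor

**Lemma 7.** *For $1\le h\le d$, there are a Euclidean norm and a number $\rho$ satisfying (G1)–(G3) and $k+\rho\sqrt k\le C\Phi(h)$.*

*Proof.* We give one construction for each term in the minimum defining $\Phi$.

First, take a Euclidean norm dominating $\|\cdot\|$ for which $\operatorname{width}(K_0)\le2w\sqrt d$, and multiply it by $\sqrt h$. Then (G1) and the first alternative of (G3) hold, and the width is at most $2wk$. Sudakov's inequality gives (G2) with $\rho^2=Cw^2k$. Thus $k+\rho\sqrt k\le Cwk$.

Second, take a Euclidean norm $|\cdot|_a$ with $\|\cdot\|\le|\cdot|_a\le D\|\cdot\|$. Take $|\cdot|_b$ from the Figiel–Tomczak-Jaegermann–Pisier estimate, scaled so that $\mathbb E\|g\|=\sqrt{d/(h\ln(2d))}$. In this norm, the width of $K_0$ is at most $Ck\ln^{3/2}(2d)$. So $K_0$ is a union of at most $e^k$ sets of squared $|\cdot|_b$-diameter at most $Ck\ln^3(2d)$.

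Put $|\cdot|^2:=|\cdot|_a^2+|\cdot|_b^2$. Then (G1) holds, and (G2) holds with $\rho^2=4D^2+Ck\ln^3(2d)$. Enlarging the norm decreases the covariance of its standard Gaussian, and hence decreases $\mathbb E\|g\|$. So the second alternative of (G3) holds. Finally, $k+\rho\sqrt k\le2D\sqrt k+Ck\ln^{3/2}(2d)$. ∎

Fix one block, with the coordinates of Section 5, and define
$$
V:=\sum_{i\le n}Y_iY_i^\top,\qquad A:=I+V,\qquad M:=n\,\mathbb E[YY^\top],\qquad\theta:=n\mu,\qquad\xi:=S'-\theta .
$$
The next lemma controls the true variance of a regression bet without requiring $V$ to approximate $M$.

**Lemma 8.** *Let $\mathcal C$ be a closed convex set containing $0$, and fix $z\in\mathbb R^d$. Let $\beta$ maximize $2z\cdot\beta-|\beta|_A^2$ over $\mathcal C$, with value $\operatorname{val}(z)$. Then, with $0/0:=0$,*
$$
\mathbb E\frac{|\beta|_M^2}{\operatorname{val}(z)}\le4,\qquad\text{and}\qquad\mathbb E|\beta|_M^2\le4\big(|b-z|^2+|b|_M^2\big)\quad\text{for every }b\in\mathcal C .
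$$

*Proof.* Add an independent payoff $Y$ to the sample, and mark the resulting quantities by $+$. Adding the first-order optimality conditions for $\beta$ and $\beta_+$ gives
$$
|\beta-\beta_+|_A^2\le(\beta_+\cdot Y)\big((\beta-\beta_+)\cdot Y\big).
$$
Since $A\succeq I$ and $|Y|\le1$, the left side is at least $((\beta-\beta_+)\cdot Y)^2$. Hence $|\beta\cdot Y|\le2|\beta_+\cdot Y|$.

Because $0\in\mathcal C$, optimality gives $z\cdot\beta_+\ge|\beta_+|^2_{A_+}$. Thus $|\beta_+|_{V_+}^2\le\operatorname{val}_+(z)\le\operatorname{val}(z)$. By exchangeability of the $n+1$ payoffs,
$$
\mathbb E\frac{|\beta|_M^2}{\operatorname{val}(z)}\le4n\,\mathbb E\frac{(\beta_+\cdot Y)^2}{\operatorname{val}_+(z)}=\frac{4n}{n+1}\,\mathbb E\frac{|\beta_+|^2_{V_+}}{\operatorname{val}_+(z)}\le4 .
$$
In the same way, $\mathbb E|\beta|_M^2\le\frac{4n}{n+1}\mathbb E|\beta_+|^2_{V_+}$. The vector $\beta_+$ minimizes $|\cdot-z|^2+|\cdot|_{V_+}^2$ over $\mathcal C$, so $|\beta_+|^2_{V_+}\le|b-z|^2+|b|_{V_+}^2$. Taking expectations proves the second claim. ∎

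**Lemma 9.** *There is an absolute constant $\Gamma\ge80$ such that each of the following inequalities holds with probability at least $19/20$:*
$$
|\xi|^2_{A^{-1}}\le\Gamma d,\qquad(\theta^\top A^{-1}\xi)^2\le\Gamma\,|\theta|^2_{A^{-1}},\qquad\|A^{-1}\xi\|\le\Gamma\sqrt{d/h}.\tag{4}
$$

*Proof.* The vector $\xi$ is centered, is independent of $A$, and has covariance at most $M$. Since $A_+\preceq2A$, exchangeability gives
$$
\mathbb E|\xi|^2_{A^{-1}}\le2n\,\mathbb E[Y^\top A_+^{-1}Y]\le2d.
$$
Lemma 8 with $\mathcal C=\mathbb R^d$ and $z=\theta$ gives $\mathbb E[(\theta^\top A^{-1}\xi)^2/|\theta|^2_{A^{-1}}]\le4$. Markov's inequality now proves the first two claims.

Under the first alternative of (G3), we have $\|A^{-1}\xi\|\le|\xi|_{A^{-1}}/\sqrt h$, which gives the third claim.

Under the second alternative, put $a:=8\ln(40d)$ and
$$
Z:=(M+aI)^{-1/2}(V+aI)(M+aI)^{-1/2}.
$$
Splitting $aI$ into $\lceil a\rceil$ equal parts writes $Z$ as a sum of independent positive semidefinite matrices of norm at most $1/a$. Also $\mathbb EZ=I$. By matrix Chernoff, with probability at least $39/40$ we have $M\preceq2V+aI\preceq aA$.

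Condition on such an $A$. Let $X_i:=A^{-1}Y_{n+i}$ for $i\le n$. Then $|X_i|\le1$ and $\sum_i\mathbb E[X_iX_i^\top]=A^{-1}MA^{-1}\preceq aI$. Let $g_i$ be independent standard normal variables. Symmetrization, comparison of Gaussian covariances, and matrix Chernoff give
$$
\begin{aligned}
\mathbb E\|A^{-1}\xi\|&\le\sqrt{2\pi}\,\mathbb E\Big\|\sum_ig_iX_i\Big\|\\
&\le\sqrt{2\pi}\ \mathbb E\Big[\lambda_{\max}\Big(\sum_iX_iX_i^\top\Big)^{1/2}\Big]\,\mathbb E\|g\|\\
&\le C\sqrt{\ln(2d)}\ \mathbb E\|g\|\le C\sqrt{d/h}.
\end{aligned}
$$
Markov's inequality completes the proof. ∎

The following lemma is the core of the sublinear bound.

**Lemma 10.** *There is an absolute constant $C_1$ with the following property. If $n\ell^\star\ge4(1+B)r_h$, then a block of $\mathsf B(h,n)$ multiplies its capital by at least $e^{h+2}$ with probability at least $1/2$. It always retains at least half of its capital.*

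*Proof.* At least half of the capital stays in cash, which proves the last claim.

Write $r:=r_h$. Scaling down the bet of Lemma 5 gives $b\in K_0/2$ with $\theta\cdot b=r$ and $|b|_M^2\le r$. Choose $z\in\mathcal Z$ with $|b-z|\le\rho$, and put $\hat\beta:=\beta(\eta S')$.

The map $\beta(\cdot)$ is the maximizer in Lemma 8 for $\mathcal C=K_0/2$. By that lemma and Markov's inequality, each of the following holds with probability at least $19/20$:
$$
|b-z|^2+|b|_V^2\le\Gamma\omega,\qquad|\beta(z)|_M^2\le\Gamma\omega,\qquad|\hat\beta|_M^2\le\Gamma\operatorname{val}(\eta S').\tag{5}
$$
For the last inequality, we condition on $S'$, which is independent of $A$.

Work on the event where (4) and (5) all hold. It has probability at least $14/20$. Define
$$
G(\beta):=\theta\cdot\beta-2|\beta|_M^2,\qquad\gamma:=\frac{\lambda r}2-2\lambda^2\Gamma\omega=\frac{r^2}{32\Gamma\omega}\ge\frac{C_1k}{64\Gamma}.
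$$
The last step uses $r^2/\omega\ge\frac12\min\{r,r^2/\rho^2\}$. We show that one of the bets in the block has a large value of $G$.

*Case 1: $\theta\cdot\beta(z)\ge r/2$.* By (5), $G(\lambda\beta(z))\ge\gamma$. Since $k\ge h\ge1$, this is at least $k+h+24$ when $C_1$ is large.

*Case 2: $\theta\cdot\beta(z)<r/2$.* The vector $f:=(b-\beta(z))/2$ lies in $K_0/2$ and satisfies $\theta\cdot f\ge r/4$. By the definition of $\beta(z)$ and (5),
$$
|f|_A^2\le\tfrac12\big(|b-z|^2+|b|_V^2\big)+\tfrac12\big(|\beta(z)-z|^2+|\beta(z)|_V^2\big)\le\Gamma\omega .
$$

Let $x:=\eta A^{-1}\xi$ be the noise in the unconstrained regression. Completing the square shows that $\hat\beta$ maximizes, over $K_0/2$,
$$
2\eta S'\cdot\beta-|\beta|_A^2=2\eta\,\theta\cdot\beta-|\beta-x|_A^2+|x|_A^2.\tag{6}
$$

We compare $\hat\beta$ with a point close to $x$. First remove the mean payoff of the noise by setting
$$
x':=x-\frac{\theta\cdot x}{|\theta|^2_{A^{-1}}}\,A^{-1}\theta .
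$$
Then $\theta\cdot x'=0$. By (4), we have $\|x\|\le1/8$ and $|x'-x|_A^2\le\eta^2\Gamma$. By (G1), $\|x'-x\|\le|x'-x|_A\le1/8$. Therefore $x'+\eta\lambda f$ lies in $K_0/2$. Evaluating (6) at this point gives
$$
2\eta\,\theta\cdot\hat\beta\ \ge\ \frac{\eta^2\lambda r}2-2\eta^2\Gamma-2\eta^2\lambda^2\Gamma\omega\ =\ \eta^2(\gamma-2\Gamma).
$$
Since $\eta k=h/(8\Gamma)$ and $\eta\Gamma\le1$, we obtain
$$
\theta\cdot\hat\beta\ge\frac{C_1h}{1024\,\Gamma^2}-1 ,
$$
which is positive for large $C_1$. Next, (4), (5) and (6) give
$$
|\hat\beta|_M^2\le\Gamma\big(2\eta\,\theta\cdot\hat\beta+\eta^2\Gamma d\big)\le\frac{\theta\cdot\hat\beta}4+\frac h{64}.
$$
Hence $G(\hat\beta)\ge\theta\cdot\hat\beta/2-h$, which is at least $h+24$ when $C_1$ is large.

*The betting rounds.* Condition on the first $2n$ payoffs, and let $\beta\in K_0/2$ be the bet found above. On $[-1/2,1/2]$, we have $\ln(1+y)\ge y-y^2$ and $|\ln(1+y)|\le2|y|$. So the log wealth of $\beta$ over the last $n$ rounds has mean at least $\theta\cdot\beta-|\beta|_M^2$ and variance at most $4|\beta|_M^2$. By Chebyshev's inequality, with probability at least $19/20$ it is at least
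$$
\theta\cdot\beta-|\beta|_M^2-\sqrt{80}\,|\beta|_M\ge G(\beta)-20 .
$$
After accounting for the fraction of capital placed on $\beta$, the block multiplier is at least $e^{h+4}/4\ge e^{h+2}$ in both cases. The total failure probability is at most $7/20$. ∎

### A.3 Proofs of Theorem 1 and Theorem 2(i)

*The initial wait.* Choose $b$ with $\|b\|=1$ and $b\cdot\mu=\|\mu\|_*$. The time $\nu$ is at most the first time that $b\cdot S_n\ge1$. Wald's bound and Lemma 5 give $\ell^\star\mathbb E[\nu]\le2B$.

We also have $\mathbb P\{\nu\le t\}\le4vt$ for every $t>0$. This is immediate if $v=1$ or $t\|\mu\|_*>1/2$. Otherwise, $\nu\le t$ forces $\max_{n\le t}\|S_n-n\mu\|_*\ge1/2$. By Doob's inequality, this event has probability at most $4t\sigma^2$.

Consequently, $\zeta:=\max\{0,\ln(1/(v\nu))\}$ satisfies $\mathbb E\zeta\le4$. Also $\ell^\star\nu\zeta\le\ell^\star/v\le B$.

Let $j\ge0$ be the smallest index with $u:=2^j\nu\ge1/\ell^\star$. Then $\ell^\star u\le2+\ell^\star\nu$, so
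$$
\mathbb E[(1+\zeta)\,\ell^\star u]\le10+3B.\tag{7}
$$

Since $1/(\ell^\star\nu)\le e^\zeta/s$, we have $\ln(j+1+e)\le\operatorname{LL}(s)+\zeta+C$. Moreover, $1/\pi_j\le(j+1+e)\ln^2(j+1+e)$. Thus, the test has rejected once a component with indices $(j,i)$ has gained log wealth
$$
x_i:=\ln\frac{2^{i+1}}{\alpha\pi_j}\le H+2\ln(e+H)+3\zeta+i+C.\tag{8}
$$
Given $\nu$, the subsequent payoffs are i.i.d. with law $Q$. Below, $T$ is the time that the chosen component needs to gain $x_i$, so that $\tau_\alpha\le\nu+T$.

*Proof of (1).* Take the delayed portfolio with the smallest $i$ such that $2^i\ge2+H/d$. Then $i\le C\ln(e+H/d)$ and $d/N\le\ell^\star d/(2d+H)$. Lemma 6 gives
$$
\ell^\star\mathbb E[T\mid\nu]\le\Big(1+\frac d{d+H}\Big)\big(x_i+B+d\ell^\star u+di\big).
$$
Use (8) and $\ln(e+H)\le d\ln(e+H/d)$. The right side is then at most
$$
H+C_B\big(d\ln(e+H/d)+\zeta+d\ell^\star u\big).
$$
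Taking expectations with (7), and adding $\ell^\star\mathbb E[\nu]$, proves (1).

*Proof of (2).* Take the regression bettor with $h=2^{i-1}\le H<2h$. By Lemma 10, the log multipliers of its blocks dominate i.i.d. variables with values in $\{h+2,-\ln2\}$ and mean at least $h/2$.

By Wald's bound and (8), the expected number of blocks needed is at most $2(x_i+h+2)/h\le C(1+\zeta)$. By Lemma 7, each block lasts at most $C_B\Phi(H)u$ rounds. Now apply (7). ∎

*Proof of Theorem 2(i).* Skip the wait, and use $\lceil1/\varepsilon\rceil$ in place of $\nu$. For alternatives in the given range, $j\le1+R/\ln2$ and $\ell^\star u\le3+B$. Thus (8) holds with $\zeta=0$ and $H=\ln(R/\alpha)$. The rest of the proof is unchanged. ∎

## B Proof of the lower bounds

Fix a level-$\alpha$ test $\tau$. Let $V$ now denote its largest cost over the alternatives with $\varepsilon e^{-R}\le\ell^\star_Q\le\varepsilon$. We may assume that $V<\infty$.

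### B.1 Proof of Theorem 2(ii)

By John's theorem, we can choose coordinates in which $K_0$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. By the bipolar theorem, $\mathcal Y$ then contains the ball of radius $a:=1/(B\sqrt d)$.

For $k\le d$ and $z\in\mathbb R^k$ with $|z|\le a/2$, define
$$
Q_z\{\pm ae_i\}:=\frac{1\pm z_i}{2k}\quad(i\le k),\qquad P:=Q_0 .
$$
The likelihood ratio $dQ_z/dP$ is the multiplier of the admissible bet $z/a$. Jensen's inequality gives $\ell_{Q_z}(\beta)\le\operatorname{KL}(Q_z\|P)$ for every $\beta\in K$. Expanding the divergence in powers of $z$, we conclude that
$$
\ell^\star_{Q_z}=\operatorname{KL}(Q_z\|P)\in\Big[\frac{0.5\,|z|^2}k,\ \frac{0.6\,|z|^2}k\Big].
$$

Define the scales by
$$
\Lambda:=4000H^4,\qquad m:=1+\Big\lfloor\frac{R-1}{\ln\Lambda}\Big\rfloor,\qquad\varepsilon_j:=\varepsilon\Lambda^{-j}\quad(0\le j<m).
$$
Let $\mathcal S_j:=\{z\in\mathbb R^k:k\varepsilon_j\le|z|^2\le1.5k\varepsilon_j\}$. Our assumption on $\varepsilon$ gives $|z|\le a/2$ on $\mathcal S_j$. The corresponding growth rates lie in $[\varepsilon_j/2,\varepsilon_j]$, and hence in the allowed range.

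Put $H':=\ln(m/\alpha)$. Since $R/(2\ln\Lambda)\le m\le R$, we have $H-\ln(2\ln\Lambda)\le H'\le H$. Also $H'\ge\ln20$, so $H'\ge cH$.

**The square-root bound.** Take $k=d$. Let $\bar Q_j$ be the mixture of the i.i.d. laws $Q_z$ with $z$ uniform on $\{\pm\sqrt{\varepsilon_j}\}^d$. On $n$ observations, its likelihood ratio has second moment under $P$ equal to
$$
\mathbb E_{z,z'}(1+z\cdot z'/d)^n\le\cosh^d(n\varepsilon_j/d)\le\exp\big(n^2\varepsilon_j^2/(2d)\big).
$$
Set $n_j:=\sqrt{dH'}/\varepsilon_j$. The $m$ events $\{n_j/\Lambda<\tau\le n_j\}$ are disjoint, so one of them has $P$-probability at most $e^{-H'}$. For that $j$, Cauchy–Schwarz at times $\lfloor n_j/\Lambda\rfloor$ and $\lfloor n_j\rfloor$ gives
$$
\bar Q_j\{\tau\le n_j\}\le\sqrt{2\alpha}+e^{-H'/4}\le4/5 .
$$
Therefore
$$
V\ge\frac{\varepsilon_j}2\cdot\frac{n_j}5\ge c_1\sqrt{dH}.\tag{9}
$$

**The additive bound.** We next prove
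$$
V\ge(1-\alpha)H+c\min\{d,H\}\ln(e+H/d)-C.\tag{10}
$$
We may assume that $H$ exceeds a large absolute constant and that $V\le2H$, since (10) is otherwise immediate. In particular, $H'\ge H/2$. Take $k:=\min\{d,\lfloor H/2^{18}\rfloor\}$ and $\delta:=1/(10H)$.

The events $\{\delta^2/\varepsilon_j<\tau\le\delta^2\Lambda/\varepsilon_j\}$ are disjoint. Choose $j$ such that its event $E$ has $P(E)\le\alpha/m$. For $z\in\mathcal S_j$, Pinsker's and Markov's inequalities give, respectively,
$$
Q_z\{\tau\le\delta^2/\varepsilon_j\}\le\alpha+\delta,\qquad Q_z\{\tau>\delta^2\Lambda/\varepsilon_j\}\le\frac{4H}{\delta^2\Lambda}=\delta .
$$
Thus $Q_z(E)\ge1-\alpha-2\delta$.

Let $n:=\lfloor H/(16\varepsilon_j)\rfloor$. Data processing on the first $n$ observations gives
$$
Q_z(E\cap\{\tau\le n\})\le\frac{n\varepsilon_j+\ln2}{H'}\le\frac14 .
$$
The estimator $\hat z:=kS_n/(an)$ satisfies $\mathbb E_{Q_z}|\hat z-z|^2\le k^2/n$. Hence the event
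$$
E_z:=E\cap\{\tau>n\}\cap\{|\hat z-z|\le2k/\sqrt n\}
$$
has $Q_z(E_z)\ge1-\alpha-2\delta-1/2\ge1/4$. It is determined by the history up to time $\tau$.

Take a maximal subset of $\mathcal S_j$ whose points are more than $4k/\sqrt n$ apart, and let $J$ be its size. Comparing volumes gives
$$
J\ge\frac15\Big(\frac{n\varepsilon_j}{16k}\Big)^{k/2}\ge\frac15\Big(\frac H{512k}\Big)^{k/2}\ge\frac15\Big(\frac Hk\Big)^{k/4}.
$$
The corresponding events $E_z$ are disjoint subsets of $E$. So one of them has $P(E_z)\le\alpha/(mJ)$. For this $z$, put
$$
\varphi:=\ln(1/\alpha)+(\ln m)\mathbf 1_E+(\ln J)\mathbf 1_{E_z},\qquad\text{so that}\qquad\mathbb E_P[e^\varphi\mathbf 1\{\tau<\infty\}]\le3 .
$$

Let $L_\tau$ be the stopped likelihood ratio of $Q_z$ to $P$. Wald's identity gives $\mathbb E_{Q_z}\ln L_\tau=\ell^\star_{Q_z}\mathbb E_{Q_z}[\tau]\le V$. Jensen's inequality and a change of measure give $\mathbb E_{Q_z}[\varphi-\ln L_\tau]\le\ln3$. Therefore
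$$
\begin{aligned}
V&\ge\ln\frac1\alpha+(1-\alpha-2\delta)\ln m+\frac{\ln J}4-\ln3\\
&\ge(1-\alpha)H+\frac k{16}\ln\frac Hk-\ln(2\ln\Lambda)-C .
\end{aligned}
$$
We have $\ln(2\ln\Lambda)\le\frac1{32}\ln H+C\le\frac k{32}\ln(H/k)+C$. Also $k\ln(H/k)\ge c\min\{d,H\}\ln(e+H/d)$. This proves (10).

**Combining the bounds.** If $H\le c_1^2d/4$, then (9) gives $V\ge H+(c_1/2)\sqrt{dH}$. Otherwise $\min\{d,H\}\ge cd$, and we use (10). Both cases give $V\ge(1-\alpha)H+c\,\psi_{1/2}(H)-C$. ∎

### B.2 Proof of Theorem 2(iii)

Let $p'$ be the conjugate exponent of $p$, so that $K$ is the unit $\ell_{p'}$ ball. Define
$$
x:=\Big(\frac{\ln(1/\alpha)}{640\,d}\Big)^{1/4}\le\frac12,\qquad f(k):=k\ln(1+k^{-1/p'}),\qquad T:=\frac{xf(d)}\varepsilon .
$$
Take $\varepsilon$ small enough that $T\ge d$.

Independently for each coordinate $i$, call it *heavy* with probability $1/10$ and *light* otherwise. We assign weights to the payoffs $\pm e_i$ as follows.

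- A heavy coordinate puts weight $1/2$ on each sign.
- Under the null, a light coordinate puts weight $x/2$ on each sign.
- Under the alternative, a light coordinate puts weight $x$ on one uniformly random sign.

Each payoff has probability equal to its weight divided by $T$, and the remaining mass is at $0$. Every law in the null mixture has mean zero.

Consider an alternative with $k$ light coordinates. By concavity, the oracle ignores the heavy coordinates and bets equal amounts on the light ones. So $\ell^\star_Q=xf(k)/T$. If $k\ge d/2$, this lies in $[\varepsilon/2,\varepsilon]$. By Markov's inequality, $k\ge d/2$ has probability at least $4/5$.

Observe $N\sim\operatorname{Poisson}(T)$ payoffs, with $N$ independent of everything else. Under either mixture, the pairs of counts of $(e_i,-e_i)$ are i.i.d. over $i$.

The two laws of a pair agree at $(a,b)$ when $t:=a+b\le1$. For $t\ge2$, they differ by at most $x^t/(a!\,b!)$, and the null probability is at least $2^{-t}/(10e\,a!\,b!)$. So their $\chi^2$ divergence is at most
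$$
10e\sum_{t\ge2}\frac{(4x^2)^t}{t!}\le320x^4 .
$$
The likelihood ratio of all $d$ pairs therefore has second moment at most $e^{320dx^4}=\alpha^{-1/2}$.

Given the weights, the count of zeros is an independent Poisson variable with mean in $[T-d,T]$. As $\varepsilon\to0$, it is uniformly within $o(1)$ of $\operatorname{Poisson}(T)$ in total variation. Given all counts, the order of the payoffs is uniform under both mixtures.

By Cauchy–Schwarz, the event $\{\tau\le N\}$ thus has probability at most $\alpha^{1/4}+o(1)$ under the alternative mixture. This is at most $1/2$ for small $\varepsilon$. Hence some alternative with $k\ge d/2$ satisfies
$$
\frac3{10}\le Q\{\tau\ge N+1\}\le\mathbb E_Q[\tau]\ \mathbb E\frac1{N+1}\le\frac{\mathbb E_Q[\tau]}T .
$$
So $V\ge0.15\,xf(d)$. Since $f(d)\ge d^{1/p}/2$, the claim follows. ∎

### B.3 Proof of Corollary 3

Since $R\le1/\alpha$, we have $H\le2\ln(1/\alpha)$ and $\alpha H\le1$.

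For the upper bound in (i), use (1) when $H\ge d$. When $H\le d$, the better of (1) and (2) is at most
$$
C_B\,d^{3/4}H^{1/4}\min\big\{(d/H)^{1/4},\ 1+(H/d)^{1/4}\ln^{3/2}(2d)\big\}.
$$
The minimum is at most $2$ for $H\le d/\ln^6(2d)$, and it is always at most $1+\ln^{3/4}(2d)$.

For the lower bound in (i), use Theorem 2(iii) when $H/d$ is below a small absolute constant. Otherwise $\psi_{1/4}(H)\le C\psi_{1/2}(H)$, and Theorem 2(ii) applies.

For a translate of the unit $\ell_p$ ball that contains $0$, we have $\|\beta\|_{p'}\le\|\beta\|\le2\|\beta\|_{p'}$. If $p\le2$, this gives $D\le2d^{1/p-1/2}$. If $p\ge2$, the Euclidean norm $2d^{1/2-1/p}\|\cdot\|_2$ dominates $\|\cdot\|$, so
$$
w\le2d^{-1/p}\,\mathbb E\|g\|_p\le C\sqrt{\min\{p,\ln(2d)\}},\qquad g\sim\mathcal N(0,I).
$$
Parts (ii) and (iii) now follow from Theorem 2. ∎

## C Proof of Theorem 4

In this appendix, constants may depend on $\mathcal Y$ and on the fixed approximation parameters.

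**Lower bound.** Rescale so that $\mathcal Y$ contains the Euclidean unit ball. Then $K$ lies in the unit ball and contains a ball of some radius $c_0>0$ around $0$. For a unit vector $u$, let
$$
\varrho(u):=\max\{t:tu\in K\}\in[c_0,1],\qquad\gamma_u:=\ln(1+\varrho(u)).
$$
Write $\beta_\perp$ for the projection of $\beta$ onto $u^\perp$. For $\beta\in K$, convexity gives $\beta-\beta_\perp\in(1+|\beta_\perp|/c_0)K$. Hence
$$
\beta\cdot u\le(1+|\beta_\perp|/c_0)\,\varrho(u).\tag{11}
$$

Let $Q_u$ produce the *signal* $Y=u$ with probability $\Delta$, and otherwise a uniform unit vector in $u^\perp$. The bet $\varrho(u)u$ and Jensen's inequality give $\Delta\gamma_u\le\ell^\star_{Q_u}\le\Delta\ln2$.

Let $J_n$ count the signals in the first $n$ rounds. The wealth of a fixed bet factors as
$$
(1+\beta\cdot u)^{J_n}M_n(\beta),\qquad M_n(\beta):=\prod_{i\le n:\ Y_i\ne u}(1+\beta\cdot Y_i).
$$
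Under $Q_u$, the process $M_n(\beta)$ is a nonnegative martingale starting from 1.

Fix $0<\kappa<(d-1)/2$. Choose $\delta>0$ such that $(1+\delta)\kappa<(1/2-2\delta)(d-1)$, and let $\Delta\to0$. Partition $K$ into
$$
K_1:=\{|\beta|\le\Delta^\delta\},\qquad K_2:=\{|\beta|>\Delta^\delta,\ |\beta_\perp|\le\Delta^{1/2-\delta}\},\qquad K_3:=K\setminus(K_1\cup K_2).
$$
For a uniformly random $u$, a fixed $\beta$ belongs to $K_2$ with probability $O(\Delta^{(1/2-2\delta)(d-1)})$, uniformly in $\beta$. So, for each $\Delta$, we can choose $u$ with $F(K_2)=O(\Delta^{(1/2-2\delta)(d-1)})$.

Put $N:=\lfloor\kappa\ln(1/\Delta)/(\Delta\gamma_u)\rfloor$. By Chebyshev's inequality, with probability tending to 1,
$$
J_N\le J:=(1+\delta)\kappa\ln(1/\Delta)/\gamma_u .
$$
Also with probability tending to 1, no signal occurs in the first $n_0:=\lceil\Delta^{\delta-1}\rceil$ rounds. In that case $W^F_n=\int M_n\,dF$ for $n\le n_0$. For $n_0\le n\le N$, we treat the three regions separately.

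*Region $K_1$.* The signal factor $(1+\beta\cdot u)^{J_n}$ is at most $\exp(\Delta^\delta J)=1+o(1)$.

*Region $K_2$.* By (11), the signal factor is at most $\Delta^{-(1+\delta)\kappa-o(1)}$. By Ville's inequality, $\sup_n\int_{K_2}M_n\,dF$ is $O(F(K_2))$ in probability. By our choice of $\delta$, the product tends to zero in probability.

*Region $K_3$.* With probability tending to 1, we have $|S_{n_0}|\le\Delta^{-\delta/4}\sqrt{n_0}$, and $\sum_{i\le n_0}Y_iY_i^\top\succeq\frac{n_0}{2d}I$ on $u^\perp$. For $\beta\in K_3$, put $t:=\sqrt{n_0}\,|\beta_\perp|\ge\Delta^{-\delta/2}$. Since $\ln(1+y)\le y-y^2/4$ on $[-1,1]$, for small $\Delta$ we obtain
$$
\ln M_{n_0}(\beta)\le\Delta^{-\delta/4}t-\frac{t^2}{8d}\le-\frac{\Delta^{-\delta}}{16d}.
$$
Apply Ville's inequality to $\int_{K_3}M_n\,dF$ from time $n_0$ onward. The signal factor is at most $2^J=\Delta^{-O(1)}$, so this region's contribution also tends to zero in probability.

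We have shown that, with probability tending to 1,
$$
\max_{n\le N}W_n^F\le(1+o(1))\sup_n\int M_n\,dF+o(1).
$$
Ville's inequality now gives $Q_u\{\tau^F_\alpha\le N\}\le\alpha+o(1)$. Hence
$$
\ell^\star_{Q_u}\mathbb E_{Q_u}[\tau_\alpha^F]\ge(1-\alpha-o(1))\,\kappa\ln(1/\Delta).
$$
Since $\ln(1/\ell^\star_{Q_u})\sim\ln(1/\Delta)$, letting $\kappa\uparrow(d-1)/2$ proves the lower bound.

**Upper bound.** We thicken the localization interval of Orabona (2026) into a tube. Let $F$ have density proportional to $1/|\beta|$ on $K$, which is integrable because $d\ge2$. Fix $\delta\in(0,1/4)$ and a small $\gamma>0$.

Let $\Pi$ be the law of $t\beta^\star+z$. Here $t$ is uniform on $[1-2\delta,1-\delta]$, and $z$ is independent and uniform on the ball of radius $\gamma\sqrt{\ell^\star}$. When $\ell^\star$ is small, all these bets have multipliers at least $\delta/2$.

Concavity gives $\ell(t\beta^\star)\ge(1-2\delta)\ell^\star$. In the Taylor expansion in $z$, the linear term has mean zero. Hence, for $\gamma$ small enough,
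$$
\int\ell\,d\Pi\ge(1-2\delta)\ell^\star-C\gamma^2\ell^\star/\delta^2\ge(1-3\delta)\ell^\star .
$$

A given point is within distance $\gamma\sqrt{\ell^\star}$ of $t\beta^\star$ only for $t$ in an interval of length at most $2\gamma\sqrt{\ell^\star}/|\beta^\star|$. So the density of $\Pi$ is at most
$$
C(\ell^\star)^{-d/2}\min\{1,\sqrt{\ell^\star}/|\beta^\star|\}.
$$
On the support of $\Pi$, we have $|\beta|\le|\beta^\star|+\gamma\sqrt{\ell^\star}$. Therefore $d\Pi/dF\le C(\ell^\star)^{-(d-1)/2}$. Jensen's inequality now gives
$$
\ln W_n^F\ge\sum_{i\le n}\int\ln(1+\beta\cdot Y_i)\,d\Pi(\beta)-\frac{d-1}2\ln\frac1{\ell^\star}-C .
$$
By Wald's bound,
$$
(1-3\delta)\,\ell^\star\,\mathbb E[\tau^F_\alpha]\le\ln\frac1\alpha+\frac{d-1}2\ln\frac1{\ell^\star}+C,
$$
with $C$ independent of $Q$. Divide by $\ln(1/\ell^\star)$, let $\ell^\star\to0$, and then let $\delta\to0$. ∎
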